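# Consistency for the Partial Area Under the Top-k Curve: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial area under the top-$k$ curve (AUTKC) averages the top-$k$ errors over $k\le K$. The main guarantee for optimizing it, due to Wang et al., asserts that every bounded, differentiable, strictly decreasing loss $\ell$ gives a Fisher consistent surrogate. We show that this statement is false, so it has no proof at its stated strength: the sigmoid loss fails with three classes. We then prove a corrected theorem using one telescoping sum and one derivative test. If $\ell'(0)<0$, the original surrogate is consistent whenever the $K$-th most likely label outweighs all less likely labels together. This condition cannot be weakened. With $C$ classes, multiplying one term of the surrogate by $C-K$ removes the condition. We also give short proofs of the two accompanying theorems, on Bayes optimality and on generalization, with no loss of strength.

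## 1 Introduction

Top-$k$ error accepts a prediction when the annotated label is among the $k$ highest scores. It tolerates ambiguous labels, but it ignores the order within the top list. Wang et al. [1] therefore proposed AUTKC, which averages the errors for $k=1,\dots,K$. To optimize it, they compare the score $s_y$ of the true label with the $K+1$ largest scores:

$$\min_f\ \mathbb E\sum_{j=1}^{K+1}\ell\big(s_y-s_{[j]}\big),\qquad s=f(x).\tag{1}$$

Their main theorem [1, Thm. 4] says that (1) is consistent with AUTKC for every bounded, differentiable, strictly decreasing $\ell$. **That theorem is false.** Sec. 3.2 gives a counterexample that can be checked by hand. Our goal is thus a simple proof of a correct statement that stays as close to it as possible.

A proof faces two challenges. **(C1)** The objective contains order statistics, which are not differentiable at ties. **(C2)** Its infimum need not be attained. For (C1), a telescoping sum separates the sorted scores from the labels that receive them, leaving a differentiable problem in $K+1$ variables. For (C2), we apply a derivative test directly to the limiting score differences. The test also reveals the missing hypothesis.

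Our contribution has three parts:

- **Short proof.** We prove consistency of (1) under a tail condition, and consistency of a reweighted objective without it (Thm. 2, Cor. 1). The loss needs $\ell'(0)<0$, but need not be bounded, convex or strictly decreasing.
- **Sharpness.** Neither added hypothesis can be dropped, and [1, Thm. 4] fails for every pair $1\le K<C$ (Thm. 3).
- **Accompanying theorems.** We reprove the Bayes characterization [1, Thm. 3] without swapping arguments, and the generalization bound [1, Thm. 7] without Gaussian complexity or chaining (Thms. 1 and 4).

## 2 Related Work

### 2.1 TOP-k Optimization

Yang and Koyejo [2] characterize Bayes optimality for a single $k$ by comparing the probability masses of label sets. They show that the constant score minimizes several hinge-like surrogates when the tail is heavy. The condition $\eta_{[k]}>\sum_{i>k}\eta_{[i]}$ appears in their analysis of another hinge loss. Finocchiaro et al. [3] study polyhedral surrogates by raising all low scores to the $(k+1)$-th one, and trace inconsistency to optimal ties.

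We borrow both the mass comparison and the flattening of low scores. Compared with these works, we treat a whole class of differentiable losses and all $k\le K$ at once. In [1], the heavy-tail obstruction is noted for the hinge loss only. A multi-label analogue of its consistency theorem is stated in [4], and we do not examine it here. We know of no earlier correction of [1, Thm. 4].

### 2.2 Pairwise Label Ranking and AUC Optimization

The closest positive result is Zhang's analysis [5] of the all-pairs loss $\sum_{j=1}^C\ell(s_y-s_j)$, which is (1) with $K=C-1$. Our hypotheses on $\ell$ and the idea of excluding ties by first-order conditions come from that work. Gao and Zhou [9] prove AUC consistency for convex losses under the same derivative condition. Calauzènes et al. [6] connect order preservation with position-based ranking measures. Weighting pairwise comparisons by rank goes back to [7] and is developed in [8].

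Our Lemma 2 is a weighted, one-sided form of Zhang's argument. What we add is the reduction of the truncated objective to that setting, the resulting sharp condition, and the weight that removes it.

## 3 Preliminaries

### 3.1 The AUTKC Metric

Let $(x,y)\sim\mathcal D$ with $y\in\{1,\dots,C\}$, and fix $1\le K<C$. Score functions $f:\mathcal X\to\mathbb R^C$ are measurable, and $s_{[k]}$ denotes the $k$-th largest entry of $s$. As in [1], the probabilities $\eta(x)_y=\mathbb P[y\mid x]$ are assumed distinct. **Whenever $x$ is fixed, we number the labels so that $\eta_1>\dots>\eta_C$.**

The labels accepted at level $k$, and the AUTKC risk, are

$$A_k(s)=\{y:s_y>s_{[k+1]}\},\qquad \mathcal R_K(f)=\frac1K\sum_{k=1}^K\mathbb P\big[y\notin A_k(f(x))\big].$$

Thus ties count against the true label. A second rule in [1] breaks ties against the more probable label and accepts the first $k$ labels. Our theorems hold under both rules.

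We write

$$r_k(s)=\sum_{y\le k}\eta_y-\sum_{y\in A_k(s)}\eta_y,\qquad T=\sum_{y>K}\eta_y$$

for the conditional top-$k$ regret and the tail mass.

**Definition 1 (Consistency).** A surrogate risk $\mathcal R^\ell$ is *consistent on* $\mathcal D$ if $\mathcal R^\ell(f_t)\to\inf\mathcal R^\ell$ implies $\mathcal R_K(f_t)\to\inf\mathcal R_K$. It *fails at* $\eta$ if it is not consistent on a distribution with $\eta(x)\equiv\eta$.

### 3.2 Motivation

Take $K=1$, $\eta=(0.40,0.35,0.25)$ and the sigmoid loss $\ell(t)=1/(1+e^t)$. This loss satisfies every hypothesis of [1, Thm. 4].

Let $d=s_{[1]}-s_{[2]}\ge0$. In (1), the first-ranked label pays $\frac12+\ell(d)$ and has probability at most $0.4$. Each other label pays at least $\frac12+\ell(-d)$. Since $\ell(d)\le\ell(-d)$ and $\ell(d)+\ell(-d)=1$, the surrogate risk is at least

$$\tfrac12+0.4\,\ell(d)+0.6\,\ell(-d)\ge1.$$

The zero vector attains the value $1$. Hence the scores $(1,2,3)/t$ form a minimizing sequence as $t\to\infty$. Their AUTKC risk is $0.75$, whereas the Bayes risk is $0.6$. These scores have no ties, so no tie-breaking convention rescues the theorem.

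This leaves the question:

**(Q)** *When is (1) consistent, and how can it be repaired when it is not?*

## 4 Roadmap for the Proof

We answer both parts of (Q) together by giving the last term of (1) a weight $w>0$. Put $m=K+1$ and

$$q=(1,\dots,1,w)\in\mathbb R^m,\qquad \mathcal R^{\ell,w}(f)=\mathbb E\sum_{j=1}^m q_j\,\ell\big(s_y-s_{[j]}\big).$$

Up to the irrelevant factor $1/K$, the objective of [1] is the case $w=1$. At a fixed $x$, the conditional risk is

$$Q(s)=\sum_{y=1}^C\eta_y\sum_{j=1}^m q_j\,\ell\big(s_y-s_{[j]}\big).$$

Let $U=\{u\in\mathbb R^m:u_1\ge\dots\ge u_m\}$. For $u\in U$, the score vector $\bar u=(u_1,\dots,u_K,u_m,\dots,u_m)\in\mathbb R^C$ has risk

$$Q(\bar u)=F(u):=\sum_{i,j=1}^m p_iq_j\,\ell(u_i-u_j),\qquad p=(\eta_1,\dots,\eta_K,T).\tag{2}$$

The function $F$ contains no order statistics. The proof then has two steps:

1. Every $s$ costs at least $F$ of its $m$ largest scores, plus a penalty for each incorrect top-$k$ set. The penalty is positive when there is a gap after position $k$.
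2. If the ratios $p_i/q_i$ strictly decrease, minimizing $F$ keeps every gap open.

The ratios are $\eta_1,\dots,\eta_K,T/w$. They strictly decrease exactly when $w\eta_K>T$.

## 5 Surrogate Risk Minimization

### 5.1 Bayes Optimality

**Definition 2 (Top-$K$ ranking preservation [1]).** We write $\mathsf{RP}_K(s,\eta)$ if

$$s_1>s_2>\dots>s_K>\max_{y>K}s_y .$$

This is the rank-based definition of [1] with its tie rule written out. The next theorem recovers [1, Thm. 3]. Its proof is in Appendix A.1.

**Theorem 1.** *Every score function satisfies*

$$\mathcal R_K(f)-\inf\mathcal R_K=\frac1K\,\mathbb E_x\sum_{k=1}^K r_k(f(x)).$$

*It is Bayes optimal if and only if $\mathsf{RP}_K(f(x),\eta(x))$ holds almost surely.*

### 5.2 Consistency Analysis

**Definition 3.** A loss $\ell:\mathbb R\to[0,\infty)$ is *admissible* if it is differentiable and non-increasing, and $\ell'(0)<0$.

The two steps of the roadmap are the following lemmas. They and the main theorem are proved in Appendix A.2.

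**Lemma 1 (Reduction).** *Let $\ell$ be non-increasing, $s\in\mathbb R^C$ and $u=(s_{[1]},\dots,s_{[m]})$. Then*

$$Q(s)\ \ge\ F(u)+\sum_{k=1}^K\big[\ell(u_{k+1}-u_k)-\ell(0)\big]\,r_k(s).\tag{3}$$

*Every term of the sum is nonnegative. With (2), this gives $\inf Q=\inf_UF$.*

**Lemma 2 (Gaps stay open).** *Let $\ell$ be admissible and $w\eta_K>T$. If $u^t\in U$ and $F(u^t)\to\inf_UF$, then $\liminf_t(u^t_k-u^t_{k+1})>0$ for every $k\le K$.*

**Theorem 2.** *Let $\ell$ be admissible. Then $\mathcal R^{\ell,w}$ is consistent on every $\mathcal D$ such that*

$$w\,\eta(x)_{[K]}>\sum_{k>K}\eta(x)_{[k]}\quad\text{almost surely.}\tag{4}$$

The right side of (4) has $C-K$ terms, each smaller than $\eta(x)_{[K]}$. So (4) is automatic for $w=C-K$.

**Corollary 1.** *For every admissible $\ell$, the surrogate*

$$\sum_{k=1}^K\ell\big(s_y-s_{[k]}\big)+(C-K)\,\ell\big(s_y-s_{[K+1]}\big)\tag{5}$$

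*is consistent on every distribution of Sec. 3.1.*

**Remark 1.** Objective (5) still uses only $s_y$ and the $K+1$ largest scores. It covers the sigmoid, exponential, logistic and squared hinge losses. It also covers every loss allowed in [1, Thm. 4] after a shift: the mean value theorem gives $t_0$ with $\ell'(t_0)<0$, and then $\ell(t_0+\cdot)$ is admissible.

The added hypotheses are necessary in the following sense. See Appendix A.3 for the proof.

**Theorem 3.** *Let $1\le K<C$.*

- **(a)** *The sigmoid loss fails at every $\eta$ with $w\eta_K\le T$.*
- **(b)** *For $w=1$, every convex non-increasing loss $\ell\ge0$ fails at every $\eta$ with $\eta_K\le T$. The same holds with scores confined to $[0,1]$, where these properties of $\ell$ are needed only on $[-1,1]$.*
- **(c)** *For $w=1$, each admissible loss fails at some $\eta$ once $C$ is large enough in terms of $\ell$ and $K$.*
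- **(d)** *There is a bounded, differentiable, strictly decreasing loss with $\ell'(0)=0$ that fails whenever $w\le C-K$ and $\eta_1\le2\eta_C$.*

**Remark 2.** If $w=1$ and $C\ge K+2$, parts (a) and (b) apply to all nearly uniform $\eta$. In particular, (b) refutes [1, Cor. 1] on the square, exponential and logistic losses with bounded scores. Part (d) refutes [1, Thm. 4] for every $K<C$. Our positive results concern unrestricted scores, and we make no positive claim for scores confined to $[0,1]$.

**Remark 3.** The argument in [1, Appendix C.2] sets partial derivatives of $Q$ to zero at a tie. However, $Q$ need not be differentiable when $s_{[K+1]}=s_{[K+2]}$, as happens at the minimizer in Sec. 3.2. That argument also infers $\ell'<0$ from strict monotonicity, and passes from minimizers to infima without addressing (C2).

## 6 Generalization Analysis

For completeness, we also shorten the proof of [1, Thm. 7]. The method is the parameter covering of Long and Sedghi [10], followed by a union bound. We claim no new technique here.

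Consider networks $f_\Theta=\sigma_N\circ V_N\circ\dots\circ\sigma_1\circ V_1$ on inputs with $\|x\|_2\le\chi$. The matrix tuple $\Theta=(V_l)$ lies in a linear space of dimension at most $W$, which accommodates convolutions. The maps $\sigma_l$ are 1-Lipschitz. The hidden ones fix the origin, as required by the lemma of [10] on which [1] relies.

Put $\|\Theta\|=\sum_l\|V_l\|_2$. Fix $\Theta^0$ with $\|V_l^0\|_2\le1+\nu$, where $\nu\ge0$, and let $\Theta$ range over the ball $\|\Theta-\Theta^0\|\le\beta$. Set $B=\chi\beta(1+\nu+\beta/N)^N$. As in [1], the loss $L$ takes values in $[0,M]$ and satisfies

$$|L(s,y)-L(s',y)|\le L_1\|s-s'\|_2+L_2|s_y-s'_y|.$$

Write $L_\Theta(x,y)=L(f_\Theta(x),y)$ and $D=\sup_\Theta\|L_\Theta-L_{\Theta^0}\|_\infty\le M$. Let $\hat{\mathbb E}$ denote the mean over $n$ independent samples. The following bound is proved in Appendix B.

**Theorem 4.** *With probability at least $1-\delta$,*

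$$\sup_\Theta(\mathbb E-\hat{\mathbb E})L_\Theta-3M\sqrt{\frac{\log(2/\delta)}{2n}}\ \le\ D\sqrt{\frac{2W\log(1+2nB)}{n}}+\frac{2(L_1+L_2)}n .$$

**Remark 4.** The analysis in [1, Sec. 6.2.1] takes the scores of any two networks to differ by at most $1$ in each coordinate. Then $D\le L_1\sqrt C+L_2$. Thm. 4 therefore implies [1, Thm. 7], with $W$ and the logarithm now under a square root.

## 7 Conclusion

The published consistency theorem for AUTKC does not hold as stated. Its surrogate merges all labels outside the top $K$ into one label of mass $T$, which can outweigh the $K$-th label. The condition $w\eta_K>T$ is exactly what makes all admissible losses consistent, and the weight $w=C-K$ guarantees it.

## References

[1] Z. Wang, Q. Xu, Z. Yang, Y. He, X. Cao, and Q. Huang, "Optimizing partial area under the top-k curve: Theory and practice," *IEEE TPAMI*, 2023. Numbering follows arXiv:2209.01398.

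[2] F. Yang and S. Koyejo, "On the consistency of top-k surrogate losses," *ICML*, 2020.

[3] J. Finocchiaro, R. Frongillo, E. Goodwill, and A. Thilagar, "Consistent polyhedral surrogates for top-k classification and variants," *ICML*, 2022.

[4] Z. Wang, Q. Xu, Z. Yang, P. Wen, Y. He, X. Cao, and Q. Huang, "Top-K pairwise ranking: Bridging the gap among ranking-based measures for multi-label classification," arXiv:2407.06709, 2024.

[5] T. Zhang, "Statistical analysis of some multi-category large margin classification methods," *JMLR*, vol. 5, pp. 1225–1251, 2004.

[6] C. Calauzènes, N. Usunier, and P. Gallinari, "Calibration and regret bounds for order-preserving surrogate losses in learning to rank," *Machine Learning*, 2013.

[7] N. Usunier, D. Buffoni, and P. Gallinari, "Ranking with ordered weighted pairwise classification," *ICML*, 2009.

[8] S. J. Reddi, S. Kale, F. Yu, D. Holtmann-Rice, J. Chen, and S. Kumar, "Stochastic negative mining for learning with large output spaces," *AISTATS*, 2019.

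[9] W. Gao and Z.-H. Zhou, "On the consistency of AUC pairwise optimization," *IJCAI*, 2015.

[10] P. M. Long and H. Sedghi, "Generalization bounds for deep convolutional neural networks," *ICLR*, 2020.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *JASA*, vol. 58, pp. 13–30, 1963.

## Appendix A: Consistency Analysis

### A.1 The Bayes Optimal Scores (Proof of Thm. 1)

The conditional top-$k$ error equals $\sum_{y>k}\eta_y+r_k(s)$. Under either tie rule, $|A_k(s)|\le k$, and

$$A_k(s)=\{1,\dots,k\}\iff\min_{y\le k}s_y>\max_{y>k}s_y .$$

In that case $r_k(s)=0$. Otherwise $r_k(s)\ge\eta_k-\eta_{k+1}>0$. Hence $r_1,\dots,r_K$ are nonnegative, and they all vanish exactly when $\mathsf{RP}_K(s,\eta)$ holds. The function $f=\eta$ makes them vanish at every $x$. Taking expectations proves both statements. ∎

From now on, $A_k$ and $r_k$ refer to the first tie rule. Our conclusions concern $\mathsf{RP}_K$, so by the argument above they apply to both rules.

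### A.2 Sufficient Condition for Consistency (Proofs of Lemma 1, Lemma 2 and Thm. 2)

**Proof of Lemma 1.** Put

$$H(z)=\sum_{j=1}^m q_j\,\ell(z-u_j),\qquad \Delta_k=H(u_{k+1})-H(u_k).$$

Each summand of $H$ is non-increasing. Keeping only $j=k$ gives $\Delta_k\ge\ell(u_{k+1}-u_k)-\ell(0)\ge0$.

The number $\max(s_y,u_m)$ is one of $u_1,\dots,u_m$, and $y\notin A_k(s)$ means $s_y\le u_{k+1}$. Telescoping gives

$$H(s_y)\ge H(\max(s_y,u_m))=H(u_1)+\sum_{k=1}^K\Delta_k\,\mathbf 1[y\notin A_k(s)],$$

$$F(u)=\sum_{i=1}^m p_iH(u_i)=H(u_1)+\sum_{k=1}^K\Delta_k\sum_{y>k}\eta_y .$$

Average the first line over $y\sim\eta$ and subtract the second. This yields $Q(s)-F(u)\ge\sum_k\Delta_kr_k(s)$, and (3) follows because $r_k\ge0$. ∎

**Proof of Lemma 2.** Suppose the claim fails for some $k$. Pass to a subsequence along which all limits

$$d_{ij}=\lim_t\,(u^t_i-u^t_j)\in[-\infty,\infty]$$

exist and $d_{k,k+1}=0$. The indices $i$ with $d_{ik}=0$ form an interval $\{a,\dots,b\}$ with $a<b$, and $d_{aj}=d_{bj}$ for all $j$. Let $J=\{j:d_{aj}\text{ is finite}\}$. We test raising $u_a$ and lowering $u_b$.

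First, shifting the argument of a term $p_iq_j\ell(u_i^t-u_j^t)$ by a constant changes it by $o(1)$ if $d_{ij}$ is infinite. This is trivial when $p_i=0$. Otherwise $\ell(u^t_i-u^t_j)$ is bounded, because $F(u^t)$ is bounded and has nonnegative terms. The monotone function $\ell$ then has a finite limit at $d_{ij}$.

Hence, for $c\in\{a,b\}$ and the unit vector $e_c$, the difference $F(u^t+\varepsilon e_c)-F(u^t)$ converges to

$$g_c(\varepsilon)=\sum_{j\in J\setminus\{c\}}\Big(p_cq_j\big[\ell(d_{aj}+\varepsilon)-\ell(d_{aj})\big]+p_jq_c\big[\ell(d_{ja}-\varepsilon)-\ell(d_{ja})\big]\Big).$$

Its derivative at zero is $g_c'(0)=q_cS_p-p_cS_q$, where

$$S_p=-\sum_{j\in J}p_j\,\ell'(d_{ja}),\qquad S_q=-\sum_{j\in J}q_j\,\ell'(d_{aj})\ \ge\ -q_a\ell'(0)>0 .$$

The two terms with $j=c$ have been included here because they cancel.

By the choice of $a$ and $b$, for every small $\varepsilon>0$ both $u^t+\varepsilon e_a$ and $u^t-\varepsilon e_b$ eventually lie in $U$. Since $u^t$ is minimizing, $g_a(\varepsilon)\ge0$ and $g_b(-\varepsilon)\ge0$. Thus $g_a'(0)\ge0\ge g_b'(0)$, that is,

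$$\frac{p_a}{q_a}\le\frac{S_p}{S_q}\le\frac{p_b}{q_b}.$$

This contradicts $\eta_1>\dots>\eta_K>T/w$. ∎

**Proof of Theorem 2.** Fix $x$ satisfying (4), and suppose $Q(s^t)\to\inf Q$. By Lemma 1, the vectors $u^t$ of the $m$ largest scores form a minimizing sequence for $F$, and each term of the sum in (3) tends to zero. Admissibility gives $\ell(-\gamma)>\ell(0)$ for all $\gamma>0$. So, by Lemma 2, the brackets in (3) are eventually bounded away from zero, and $r_k(s^t)\to0$. Each $r_k$ takes finitely many values, so $\mathsf{RP}_K(s^t,\eta)$ holds for all large $t$.

The passage to the population risk is standard. Write $Q_x$ for the conditional risk at $x$ and $Q_x^*=\inf Q_x\le(K+w)\ell(0)$. By continuity, this infimum may be taken over an enumeration of $\mathbb Q^C$. Choosing the first vector whose risk is within $\varepsilon$ of it defines a measurable score function. Hence $\inf\mathcal R^{\ell,w}=\mathbb E\,Q_x^*$.

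For a minimizing sequence $f_t$, the nonnegative functions $Q_x(f_t(x))-Q_x^*$ therefore tend to zero in $L^1$. Every subsequence has a further subsequence along which they tend to zero almost surely. Along that subsequence, $\mathsf{RP}_K(f_t(x),\eta(x))$ eventually holds for almost every $x$. Thm. 1 and bounded convergence then give $\mathcal R_K(f_t)\to\inf\mathcal R_K$. Since the first subsequence was arbitrary, the whole sequence converges. ∎

### A.3 Necessity of the Hypotheses (Proof of Thm. 3)

In each part, it suffices to find a minimizing sequence for $F$ on $U$ with $u_K=u_m$. By Lemma 1, the vectors $\bar u$ then form a minimizing sequence for $Q$. By Appendix A.1, their AUTKC regret is at least $(\eta_K-\eta_{K+1})/K$.

**(a)** Write $\ell=\frac12-\psi$, where $\psi(t)=\frac12\tanh(t/2)$ is odd and increasing. Then

$$F(u)=F(0)-\sum_{i<j}(p_iq_j-p_jq_i)\,\psi(u_i-u_j).$$

Lower $u_K$ to $u_m$. The pairs $(i,K)$ with $i<K$ have coefficient $\eta_i-\eta_K>0$, and their gaps do not shrink. The pair $(K,m)$ has coefficient $w\eta_K-T\le0$, and its gap closes. No other pair changes, so $F$ does not increase.

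**(b)** Let $u'$ be $u$ with its last two entries exchanged. Since $w=1$, this leaves the function $H$ of Appendix A.2 unchanged. Therefore

$$F(u')-F(u)=(\eta_K-T)\big(H(u_m)-H(u_K)\big)\le0 .$$

The midpoint $(u+u')/2$ lies in $U$ and has equal last entries. By convexity, its value is at most $F(u)$.

For scores in $[0,1]$, this construction and Lemma 1 stay within $[0,1]$ and evaluate $\ell$ only on $[-1,1]$. The optimal AUTKC risk is unchanged, because $f=\eta$ remains available.

**(c)** For $d\ge0$, put $G(d)=\ell(0)-\ell(d)$ and $P(d)=\ell(-d)-\ell(0)$. The ratio $G/P$ is continuous on $(0,\infty)$, tends to $1$ at zero, and is at most $\ell(0)/P(1)$ for $d\ge1$. So $G\le\rho P$ for some finite $\rho$.

Given $u\in U$, let $d=u_1-u_m$. In $F(u)-F(0)$, the terms with $i\ge j$ are nonnegative, and the term $(m,1)$ equals $TP(d)$. Each term with $i<j$ is at least $-p_iG(d)$. Hence

$$F(u)-F(0)\ge\big(T-\rho K(1-T)\big)P(d).$$

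For large $C$ and nearly uniform $\eta$, the mass $T$ is close to $1$. The right side is then nonnegative, so $u=0$ is a minimizer.

**(d)** Let $\varphi(t)=t^2/(1+t^2)$. Define $\ell(t)=1-\varphi(t)$ for $t\ge0$ and $\ell(t)=1+2\varphi(t)$ for $t<0$. This loss is positive, bounded, differentiable and strictly decreasing. For $u\in U$,

$$F(u)-F(0)=\sum_{i<j}q_iq_j\Big(2\,\frac{p_j}{q_j}-\frac{p_i}{q_i}\Big)\varphi(u_i-u_j).$$

Here $p_i/q_i\le\eta_1$ because $i\le K$, and $p_j/q_j\ge\eta_C$ because $w\le C-K$. Since $\eta_1\le2\eta_C$, every term is nonnegative, so $u=0$ is a minimizer. ∎

## Appendix B: Generalization Analysis (Proof of Thm. 4)

Take $\Theta,\Theta'$ in the ball, at distance $h$. Both $V_l$ and $V_l'$ have norm at most

$$c_l=1+\nu+\|V_l-V_l^0\|_2+\|V_l'-V_l\|_2\ \ge1 .$$

Replacing one layer at a time and applying the AM–GM inequality gives

$$\|f_\Theta(x)-f_{\Theta'}(x)\|_2\le\chi h\prod_lc_l\le\chi h\Big(1+\nu+\frac{\beta+h}{N}\Big)^N .$$

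Apply this to ever finer subdivisions of the segment from $\Theta$ to $\Theta'$. It follows that $\Theta\mapsto f_\Theta(x)$ is $(B/\beta)$-Lipschitz on the ball.

Let $\mathcal N$ be a maximal $\beta/(nB)$-separated subset of the ball. Comparing volumes gives $|\mathcal N|\le(1+2nB)^W$. Moving $\Theta$ to its nearest point of $\mathcal N$ changes the scores by at most $1/n$. It thus changes $(\mathbb E-\hat{\mathbb E})L_\Theta$ by at most $2(L_1+L_2)/n$.

Hoeffding's inequality [11] states that if $g$ takes values in an interval of length $R$, then $(\mathbb E-\hat{\mathbb E})g\le R\sqrt{\log(1/\delta')/(2n)}$ with probability at least $1-\delta'$. Apply it to $L_{\Theta^0}$ with $\delta'=\delta/2$. Apply it also to each $L_\Theta-L_{\Theta^0}$, $\Theta\in\mathcal N$, with $\delta'=\delta/(2|\mathcal N|)$. With probability at least $1-\delta$, all $\Theta\in\mathcal N$ satisfy

$$(\mathbb E-\hat{\mathbb E})L_\Theta\le M\sqrt{\frac{\log(2/\delta)}{2n}}+2D\sqrt{\frac{\log|\mathcal N|+\log(2/\delta)}{2n}} .$$

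Subadditivity of the square root and $D\le M$ give the stated bound. ∎
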